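\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\D}{\mathcal D}

\begin{document}
\begin{center}
\textbf{\LARGE Exact Comparison of Differences of Gini Means and Divergence Measures}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Taneja proved sequences of inequalities among thirty normalized differences of thirteen fixed means, most of them Gini means $E_{r,s}$. We replace fixed parameters by real ones and obtain necessary and sufficient conditions. Two normalized differences $M-E_{r,s}$ and $M-E_{r',s'}$ with non-positive parameters are ordered if and only if two explicit algebraic conditions hold. We prove this for a class of means $M$ containing the geometric, Heron and arithmetic means; for Taneja's three largest means, when both parameter sums are at most $-1/3$; and for every $M=E_{\alpha,\beta}$ with $\alpha+\beta\ge0$, when $r,s,r',s'\le-\sqrt{(\alpha^2+\beta^2)/2}$. We also find all real $r,s$ with $r+s\ne0$ for which $(E_{r,s}-G)/(r+s)$ stays below, or above, the difference $A-G$ of the arithmetic and geometric means. Finally, we complete Taneja's sequences to the exact order among his thirty differences. All the criteria carry over to divergence measures.
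\end{abstract}

\section{Gini Means and Their Differences}

For $a,b>0$ and real $r,s$, the Gini mean \cite{gin} is
\[
E_{r,s}(a,b)=\left(\frac{a^r+b^r}{a^s+b^s}\right)^{1/(r-s)},
\]
extended by continuity to $r=s$. The case $s=0$ gives the power means, and $s=r-1$ gives the Lehmer means. Following \cite{tan1}, we write
\begin{gather*}
P_1=E_{-3,-2},\quad P_2=E_{-2,-1},\quad P_3=E_{-3/2,-1/2},\quad H=E_{-1,0},\quad P_4=E_{-1/2,0},\\
G=E_{0,0},\quad N_1=E_{1/2,0},\quad A=E_{1,0},\quad P_5=E_{1,1/2},\quad S=E_{2,0},\quad P_6=E_{2,1},
\end{gather*}
together with $N_2=\sqrt{AN_1}$ and Heron's mean $N_3=(2A+G)/3$.

Put $z=\frac18\ln^2(a/b)$. Every mean $M$ in this paper is symmetric and homogeneous and has an expansion
\[
M=G\left(1+\kappa_Mz+\gamma_Mz^2+o(z^2)\right),\qquad z\to0 .
\]
For $M=E_{r,s}$ the coefficients are (see Section 2)
\begin{equation}\label{coef}
\kappa_M=r+s,\qquad \gamma_M=\gamma_{r,s}:=\tfrac12(r+s)^2-\tfrac13(r+s)(r^2+s^2).
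\end{equation}
For $N_2$ they are $\frac34,\frac3{32}$, and for $N_3$ they are $\frac23,\frac19$. We define
\[
D_{MN}=M-N,\qquad \D(M,N)=\frac{M-N}{\kappa_M-\kappa_N}\quad(\kappa_M\ne\kappa_N).
\]
The thirty terms in the main theorem of \cite{tan1} are all of the form $\D(M,N)$. Table 1 numbers them $X_1,\dots,X_{30}$. The quotient $X_i/D_{AG}$ is a function $\phi_i$ of $u=G/A$, with $\phi_i(1)=1$. The table records $d_i=\phi_i'(1)$ and $e_i=\phi_i(0)$, which come from (\ref{psi}) below.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{rlcc|rlcc}
$i$&$X_i$&$d_i$&$e_i$&$i$&$X_i$&$d_i$&$e_i$\\\hline
1&$\frac2{13}D_{P_5P_1}$&$139/26$&0.308&16&$\frac25D_{P_6N_1}$&$2/5$&0.600\\
2&$\frac18D_{P_6P_1}$&$9/2$&0.250&17&$\frac27D_{P_6P_4}$&$5/14$&0.571\\
3&$\frac29D_{P_5P_2}$&$13/6$&0.444&18&$\frac13D_{P_6G}$&$1/3$&0.667\\
4&$\frac16D_{P_6P_2}$&$11/6$&0.333&19&$\frac25D_{P_5H}$&$3/10$&0.800\\
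5&$\frac27D_{P_5P_3}$&$15/14$&0.571&20&$\frac23D_{AP_4}$&$1/6$&0.667\\
6&$D_{SA}$&$1$&0.414&21&$4D_{N_2N_1}$&$1/8$&0.828\\
7&$\frac45D_{SN_2}$&$31/40$&0.566&22&$\frac43D_{N_2G}$&$1/24$&0.943\\
8&$\frac34D_{SN_3}$&$3/4$&0.561&23&$D_{P_6S}$&$0$&0.586\\
9&$\frac13D_{SH}$&$2/3$&0.471&24&$D_{AG}$&$0$&1.000\\
10&$\frac23D_{SN_1}$&$2/3$&0.609&25&$4D_{AN_2}$&$-1/8$&1.172\\
11&$\frac12D_{AH}$&$1/2$&0.500&26&$\frac23D_{P_5G}$&$-1/6$&1.333\\
12&$\frac25D_{SP_4}$&$1/2$&0.566&27&$D_{P_5N_1}$&$-1/4$&1.500\\
13&$\frac12D_{SG}$&$1/2$&0.707&28&$\frac65D_{P_5N_3}$&$-3/10$&1.600\\
14&$\frac49D_{P_6N_2}$&$31/72$&0.575&29&$\frac43D_{P_5N_2}$&$-3/8$&1.724\\
15&$\frac37D_{P_6N_3}$&$3/7$&0.571&30&$2D_{P_5A}$&$-1/2$&2.000
\end{tabular}
\caption{The $e_i$ are rounded. The apparent ties are exact: $e_5=e_{15}=e_{17}=4/7$, $e_7=e_{12}=2\sqrt2/5$ and $e_{18}=e_{20}=2/3$.}
\end{table}

In this notation, Taneja \cite[Theorem 3.1]{tan1} proved that, for all $a,b>0$,
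\begin{equation}\label{T}
\begin{gathered}
X_2\le X_4\le X_6\le X_9\le X_{11}\le\{X_{12},X_{15}\}\le\{X_{16},X_{17}\}\le X_{18},\\
X_{11}\le X_{14}\le X_{18}\le\{X_{19},X_{20}\}\le X_{21}\le X_{22}\le X_{24}\le X_{25}\le\dots\le X_{30},\\
X_6\le\{X_7,X_8\}\le X_{10}\le\{X_{13},X_{18}\}\le X_{19},\\
\{X_1,X_2\}\le\{X_3,X_4\}\le X_5\le X_{14}\le X_{23}\le X_{24}.
\end{gathered}
\end{equation}
An inequality involving a brace holds for each of its entries.

Further inequalities among these fixed means were derived from (\ref{T}) in \cite{tan2}. Refinements of Taneja's earlier sequences by Schur convexity appear in \cite{slz,wq}, and best constants for some triples of classical means in \cite{ani}. For free parameters, P\'ales \cite{pal} decided when one two-variable Gini mean lies below another. For differences, the closest results are those of Wu and Debnath \cite{wd} and Kouba \cite{kou}, who bound ratios of differences of \emph{power} means. Their results contain the case $s=0$ of Theorem \ref{hel} below, and \cite[Corollary 3.2(a)]{kou} contains the case $M=G$, $s=s'=0$ of Theorem \ref{main}. We know of no earlier criterion for differences in which both Gini parameters are free.

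We improve (\ref{T}) in three ways. Theorem \ref{main} is an exact comparison criterion for $\D(M,E_{r,s})$ and $\D(M,E_{r',s'})$ on stated regions of non-positive parameters. When $M$ is a Gini mean it has six free parameters. Theorem \ref{hel} compares $\D(E_{r,s},G)$ with $D_{AG}$ for all real $r,s$ with $r+s\neq0$. Theorem \ref{order} decides every inequality $X_i\le X_j$; it is the only one of the three that uses (\ref{T}). We do not obtain a criterion for four arbitrary Gini means.

\section{Dependence of Gini Means on the Parameters}

By symmetry and homogeneity we may take $a=e^t$, $b=e^{-t}$ with $t>0$. Then $G=1$, $A=\cosh t$ and $z=t^2/2$. For real $x,y$ put
\[
\rho=x+y,\quad \delta=|x-y|,\quad w=\frac{x^2+y^2}2=\frac{\rho^2+\delta^2}4,\quad h=\frac{(x^2-y^2)^2}4=\rho^2w-\frac{\rho^4}4,
\]
and $\ell=\ln E_{x,y}=-\ln E_{-x,-y}$.

We use the product $\cosh xt=\prod_{j\ge1}(1+x^2/c_j)$, where $c_j=(j-\frac12)^2\pi^2/t^2$. Here $\sum c_j^{-1}=z$ and $\sum c_j^{-2}=\frac23z^2$. It gives $\ell=\rho\lambda$, where $\lambda$ is the average of
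\[
L(\omega)=\sum_j\frac1{c_j+\omega}
\]
over the interval with endpoints $x^2,y^2$. Since $L$ is convex and decreasing,
\begin{equation}\label{Lb}
L(w)\le\lambda\le L(0)=z .
\end{equation}
Also $\lambda=z-\frac23wz^2+O(z^3)$, which yields (\ref{coef}). With $C_j=c_j+w$, we have
\begin{equation}\label{Lam}
\lambda=\Lambda(w,h):=\sum_j\int_0^1\frac{C_j\,d\xi}{C_j^2-\xi^2h},\qquad
\Lambda_w=-\sum_j\frac1{C_j^2-h},\qquad \Lambda_h\ge0 .
\end{equation}
For fixed $t$ we regard $\lambda$ as a smooth function of $(\rho,w)$, and we set $\mu=-\frac32\lambda_w$.

\begin{lemma}\label{l1}
Let $\rho>0$. Then $\mu\ge0$, so $\ell$ is non-increasing in $\delta$ for fixed $\rho$. If moreover $x,y\ge0$, then
\[
z-\tfrac12\ell^2\le\lambda\qquad\text{and}\qquad\mu\le\lambda^2 .
\]
\end{lemma}

\begin{proof}
By continuity we may assume $x>y$. From $e^{\delta\ell}=\cosh xt/\cosh yt$ we get
\[
\tanh(\delta\ell/2)=\tanh(\rho t/2)\tanh(\delta t/2),
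\]
so $0<\ell<t$. Logarithmic differentiation in $\delta$, with $\rho$ fixed, gives $\ell_\delta=-\delta\chi(\ell)$, where
\[
\chi(\xi)=\frac1{\delta^2}\left(\xi-t\,\frac{\sinh\delta\xi}{\sinh\delta t}\right).
\]
Hence $\mu=3\chi(\ell)/\rho$. Now $\chi(0)=\chi(t)=0$, and $0\le-\chi''(\xi)\le\xi$ on $[0,t]$ by convexity of $\sinh$. Therefore $0\le\chi(\xi)\le\xi(t^2-\xi^2)/6$, which gives
\begin{equation}\label{mu}
0\le\mu\le\lambda\left(z-\tfrac12\ell^2\right).
\end{equation}

If $x,y\ge0$, then $\delta\le\rho$, and so $\rho\ell\ge\ln\cosh\rho t$. For $\xi\ge0$ we have $1+\ln\cosh\xi\ge\sqrt{1+\xi^2}$, since the two sides agree at $0$ and $\tanh\xi\ge\xi/\sqrt{1+\xi^2}$. Thus $(1+\rho\ell)^2\ge1+\rho^2t^2$, that is, $\lambda\ge z-\frac12\ell^2$. Inserting this in (\ref{mu}) gives $\mu\le\lambda^2$.
\end{proof}

The monotonicity in $\delta$ is known \cite{pal}. It is the upper bound on $\mu$ that we need in addition.

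\begin{lemma}\label{l2}
Let $x,y\ge0$ and $\rho>0$. Then $\lambda_\rho\le0$, and
\[
\lambda+\tfrac23(w-\omega)\mu\le L(\omega)\qquad\text{for }0\le\omega\le\min(x^2,y^2).
\]
In particular, $\lambda+\frac23w\mu\le z$.
\end{lemma}

\begin{proof}
We have $\lambda_\rho=\rho(2w-\rho^2)\Lambda_h\le0$, because $2w\le\rho^2$. By (\ref{Lam}),
\[
\lambda\le\sum_j\frac{C_j}{C_j^2-h},\qquad \tfrac23\mu=-\Lambda_w-\rho^2\Lambda_h\le\sum_j\frac1{C_j^2-h}.
\]
The hypothesis on $\omega$ means that $\sqrt h\le w-\omega\le w$. Hence
\[
\lambda+\tfrac23(w-\omega)\mu\le\sum_j\frac{C_j+w-\omega}{C_j^2-(w-\omega)^2}=L(\omega).\qedhere
\]
\end{proof}

\section{Exact Sequences of Inequalities}

\begin{theorem}\label{main}
Let the mean $M$, with $\kappa=\kappa_M$ and $\gamma=\gamma_M$, and the region $\Omega$ be as in one of the following cases.
\begin{itemize}
\item[(a)] $\kappa,\gamma\ge0$ and $M\ge G(1+\kappa z+\gamma z^2)$ for all $a,b>0$, and $\Omega=\{r,s\le0\}$. The means $G,N_1,N_2,N_3,A$ satisfy this hypothesis.
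\item[(b)] $M$ is $P_5$, $S$ or $P_6$, and $\Omega=\{r,s\le0,\ r+s\le-\frac13\}$.
\item[(c)] $M=E_{\alpha,\beta}$ with $\alpha+\beta\ge0$, and $\Omega=\{r,s\le-\sqrt{(\alpha^2+\beta^2)/2}\}$.
\end{itemize}
If $\kappa=0$, exclude the origin from $\Omega$. For $(r,s),(r',s')\in\Omega$, the inequality
\begin{equation}\label{ineq}
\frac{M-E_{r,s}}{\kappa-r-s}\le\frac{M-E_{r',s'}}{\kappa-r'-s'}
\end{equation}
holds for all $a,b>0$ if and only if
\begin{equation}\label{crit}
r+s\le r'+s'\qquad\text{and}\qquad\frac{\gamma-\gamma_{r,s}}{\kappa-r-s}\le\frac{\gamma-\gamma_{r',s'}}{\kappa-r'-s'} .
\end{equation}
In particular, $\D(M,E_{r,s})$ is non-decreasing in $r$ and in $s$ on $\Omega$.
\end{theorem}

\begin{proof}
Write $(r,s)=(-x,-y)$, so that $E_{r,s}=e^{-\ell}$. Put
\[
\Sigma=\kappa+\rho,\qquad F=\frac{M-e^{-\ell}}\Sigma,\qquad k=\frac{\gamma-\frac12\rho^2-\frac23\rho w}\Sigma .
\]
Let the indices $1$ and $2$ refer to $(r,s)$ and $(r',s')$. We must show that $F_1\le F_2$ for all $t$ if and only if $\rho_1\ge\rho_2$ and $k_1\le k_2$. The idea is to use $\rho$ and $k$ as coordinates and to prove that $F$ is monotone in each.

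\begin{enumerate}
\item \textbf{For necessity:} Since $F=z+kz^2+o(z^2)$, we need $k_1\le k_2$. Next let $t\to\infty$. If $\rho>0$, then $\ell\to\infty$, while $M\ge1$. If $\rho=0$, we are in case (a) with $\kappa>0$, and $M\to\infty$. In both situations $e^{-\ell}/M\to0$. Thus $F_1/F_2\to\Sigma_2/\Sigma_1$, and we need $\rho_1\ge\rho_2$.

\item \textbf{For the differential of $F$:} Fix $t$. For $\rho>0$, the function $k$ is strictly decreasing in $w$, so $(\rho,k)$ are coordinates. We have
\begin{align*}
\Sigma\,dF&=e^{-\ell}\left[(\lambda+\rho\lambda_\rho)\,d\rho-\tfrac23\rho\mu\,dw\right]-F\,d\rho,\\
\Sigma\,dk&=-(\rho+\tfrac23w+k)\,d\rho-\tfrac23\rho\,dw .
\end{align*}
Eliminating $dw$ gives
\begin{equation}\label{dF}
dF=e^{-\ell}\mu\,dk-\frac{M-T}{\Sigma^2}\,d\rho,
\end{equation}
where
\[
T=e^{-\ell}\left[1+\Sigma(\lambda+\rho\lambda_\rho)+\left(\tfrac12\rho^2+\kappa\rho+\gamma+\tfrac23\kappa w\right)\mu\right].
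\]
The coefficient of $dk$ is non-negative by Lemma \ref{l1}. In Parts 3--6 we prove that $T\le M$ on $\Omega$.

In cases (a) and (b) we have $\kappa\rho+\gamma\ge0$, because $(\kappa,\gamma)$ equals $(\frac32,\frac12)$, $(2,-\frac23)$, $(3,-\frac12)$ for $P_5,S,P_6$. We apply $\lambda_\rho\le0$, $\lambda+\frac23w\mu\le z$ and $\mu\le\lambda^2\le\lambda z$ to obtain
\begin{equation}\label{Tb}
\begin{split}
T&\le e^{-\ell}\left[1+\ell+\tfrac12\ell^2+\kappa z+(\kappa\ell+\gamma\lambda)z\right]\\
&\le1+ze^{-\ell}\left[\kappa(1+\ell)+\gamma\lambda\right].
\end{split}
\end{equation}

\item \textbf{For case (a):} By (\ref{Tb}) and (\ref{Lb}), $T\le1+\kappa z+\gamma z^2\le M$.

The means $G,N_1,N_3,A$ satisfy the hypothesis because they have the form $1+\kappa(\cosh t-1)$ with $\kappa\ge0$. For $N_2$ we have
\begin{align*}
N_2^2&=\tfrac14+\tfrac12\cosh t+\tfrac14\cosh2t\\
&\ge1+\tfrac32z+\tfrac34z^2+\tfrac{11}{60}z^3+\tfrac{43}{1680}z^4\ge\left(1+\tfrac34z+\tfrac3{32}z^2\right)^2 .
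\end{align*}

\item \textbf{For $M=P_5$:} Put $Y=\cosh t-1\ge z+z^2/6$. Then
\[
P_5=1+\frac32Y+\frac{Y^2}{4+2Y}\ge1+\frac32z+\frac{z^2}4\left(1+\frac1{1+z/2}\right)\ge1+\frac32z+\frac{z^2}{2(1+z/4)} .
\]
As $\rho\ge\frac13$, we have $\lambda e^{-\ell}\le\lambda/(1+\lambda/4)\le z/(1+z/4)$. So (\ref{Tb}) gives $T\le P_5$.

\item \textbf{For $M=S$ and $M=P_6$:} By Lemma \ref{l1} and the inequality $4\xi\eta\le(\xi+\eta)^2$,
\[
\Big(1+\frac z3\Big)\Big(1+\ell-\frac\lambda3\Big)\le\Big(1+\frac z3\Big)\Big(1+\ell+\frac{\ell^2}6-\frac z3\Big)\le\Big(1+\frac\ell2+\frac{\ell^2}{12}\Big)^2\le e^\ell .
\]
Moreover,
\[
A-H=Y+\frac Y{1+Y}\ge\frac{z(6+z)(12+6z+z^2)}{6(6+6z+z^2)}\ge\frac{6z}{3+z},
\]
where the last step reduces to $48z^2+15z^3+z^4\ge0$. Together these give
\begin{equation}\label{AH}
ze^{-\ell}\left[2(1+\ell)-\tfrac23\lambda\right]\le A-H .
\end{equation}
For $M=S$, (\ref{Tb}) and (\ref{AH}) yield $T\le G+A-H$. This is at most $S$, since
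\[
S^2-(G+A-H)^2=A^2(1-u)^3(1+u),\qquad u=G/A .
\]
For $M=P_6$, the bracket on the last line of (\ref{Tb}) exceeds the bracket in (\ref{AH}) by $1+\ell+\lambda/6$. Hence $T\le1+(A-H)+z+z^2/6\le2A-H=P_6$.

\item \textbf{For case (c):} Put $\omega=(\alpha^2+\beta^2)/2$, so that $\gamma=\frac12\kappa^2-\frac23\kappa\omega$. By (\ref{Lb}), applied to $(\alpha,\beta)$, we have $M=e^{\kappa m}$ with $m\ge L(\omega)$. Since $x^2,y^2\ge\omega$, Lemma \ref{l2} gives $\lambda\le\lambda+\frac23(w-\omega)\mu\le m$. Using also $\lambda_\rho\le0$ and $\mu\le\lambda^2$, we get
\begin{align*}
e^\ell T&\le1+\rho\lambda+\kappa\left[\lambda+\tfrac23(w-\omega)\mu\right]+\tfrac12(\rho+\kappa)^2\mu\\
&\le1+(\rho\lambda+\kappa m)+\tfrac12(\rho\lambda+\kappa m)^2\le e^\ell M .
\end{align*}

\item \textbf{For sufficiency:} Direct differentiation gives
\[
\Sigma^2\,\frac{\partial k}{\partial x}=-\left(\kappa\rho+\gamma+\tfrac23\kappa w\right)-\tfrac12\rho^2-\tfrac23\Sigma\rho x .
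\]
The term in parentheses is non-negative in all three cases; in case (c) it equals $\kappa\rho+\frac12\kappa^2+\frac23\kappa(w-\omega)$. So $k$ is non-increasing in $x$ and, by symmetry, in $y$.

The region has the form $\{x,y\ge y_0,\ x+y\ge\rho_0\}$. For fixed $\rho$, the values of $k$ fill an interval $[k_-(\rho),k_+(\rho)]$, whose endpoints are attained at $(\rho-y_0,y_0)$ and $(\rho/2,\rho/2)$. Thus both $k_-$ and $k_+$ are non-increasing.

Suppose that $\rho_1\ge\rho_2>0$ and $k_1\le k_2$. Consider the path
\[
k(\rho)=\max\{k_1,k_-(\rho)\},\qquad\rho_2\le\rho\le\rho_1 .
\]
It stays in the region, because $k_1\le k_+(\rho_1)\le k_+(\rho)$. It is non-increasing, with $k(\rho_1)=k_1$ and $k(\rho_2)\le k_2$. By (\ref{dF}) and $T\le M$,
\[
F(\rho_1,k_1)\le F(\rho_2,k(\rho_2))\le F(\rho_2,k_2).
\]
If $\rho_1>\rho_2=0$, follow the same path and let $\rho\to0$. The case $\rho_1=\rho_2=0$ is trivial.
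\end{enumerate}
The last assertion of the theorem follows from the monotonicity of $k$ in $x$ and $y$.
\end{proof}

\begin{remark}\rm
(i) We have $\D(P_6,H)=X_{11}$ and $\D(P_5,P_4)=X_{24}$. So the last assertion of Theorem \ref{main} already contains the following parts of (\ref{T}):
\begin{gather*}
X_1\le X_3\le X_5\le X_{19}\le X_{24},\qquad X_2\le X_4\le X_{11}\le X_{17},\\
X_9\le X_{12},\qquad X_{11}\le X_{20}\le X_{24}.
\end{gather*}
Each of these sequences is a sample from a two-parameter family whose order is now known exactly.

(ii) The lower bound on $M$ in (a) is necessary for the criterion to hold on the whole quadrant. Indeed, as $(x,y)\to(0,0)$ we have $\lambda\to z$ and $\mu\to z^2$, so $T\to1+\kappa z+\gamma z^2$. If $M$ is smaller than this limit for some $t$, then by (\ref{dF}) $F$ increases with $\rho$, for fixed $k$, at interior points near the origin. Then (\ref{crit}) does not imply (\ref{ineq}). This happens for $P_5=1+\frac32z+\frac12z^2-\frac1{40}z^3+\cdots$. Some restriction in (b) is therefore unavoidable, although we do not claim that $\frac13$ is best possible.
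\end{remark}

The next theorem allows parameters of either sign. It extends the comparisons of $X_{13}$, $X_{18}$ and $X_{26}$ with $X_{24}$ to all Gini means with $r+s\ne0$.

\begin{theorem}\label{hel}
Let $r,s$ be real with $r+s\ne0$, and put $\Theta=2(r^2+s^2)-3(r+s)+1$.
\begin{itemize}
\item[(i)] $\D(E_{r,s},G)\le D_{AG}$ for all $a,b>0$ if and only if $\Theta\ge0$ and at least one of the conditions $\min(r,s)\le0$, $r+s\ge2$ holds.
\item[(ii)] $\D(E_{r,s},G)\ge D_{AG}$ for all $a,b>0$ if and only if $\Theta\le0$, $\min(r,s)\ge0$ and $r+s\le2$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume $r\ge s$, and put $\sigma=r+s$ and $\delta=r-s$. Then $\Theta=\sigma^2+\delta^2-3\sigma+1$. By (\ref{coef}),
\begin{equation}\label{th}
\D(E_{r,s},G)-D_{AG}=-\tfrac16\Theta z^2+o(z^2).
\end{equation}
If $\sigma<0$, then $s<0$ and $\Theta>0$, so the inequality in (ii) fails. The one in (i) holds, because (\ref{Lb}) gives $\D(E_{r,s},G)=(1-e^{-|\sigma|\lambda})/|\sigma|\le\lambda\le z\le D_{AG}$. From now on $\sigma>0$.

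\begin{enumerate}
\item \textbf{For necessity:} The conditions on $\Theta$ follow from (\ref{th}). As $t\to\infty$, the ratio $\D(E_{r,s},G)/D_{AG}$ tends to $2/\sigma$ if $s>0$, and to $0$ if $s<0$. This gives the remaining conditions.

\item \textbf{For the reduction to extreme cases:} We must compare $E_{r,s}$ with $N=1+\sigma(\cosh t-1)$. By Lemma \ref{l1}, we may decrease $\delta$ in (i), and increase it in (ii), as far as the stated conditions allow. Note that $\Theta=(2\sigma-1)(\sigma-1)$ when $\delta=\sigma$, and $\Theta=(\sigma-1)(\sigma-2)$ when $\delta=1$. Up to limiting cases, which follow by continuity, there remain the case $\delta=\sigma$ and the four cases in the first two columns below. The last column is explained in Part 3.
\begin{center}\small
\begin{tabular}{cll}
&parameters&frequencies\\\hline
(i)&$\frac12<\sigma<\delta<1$, $\Theta=0$&$\{1-\delta,1-\sigma\}<\{\sigma,\delta\}<1+\delta$\\
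(i)&$\sigma>2$, $0<\delta<1$, $\Theta\ge0$&$\{\delta,1-\delta\}<\{\sigma-1,1+\delta\}<\sigma$\\
(ii)&$0<\delta<\sigma<\frac12$, $\Theta=0$&$\{\delta,\sigma\}<\{1-\sigma,1-\delta\}<1+\delta$\\
(ii)&$1<\delta<\sigma<2$, $\Theta=0$&$\{\delta-1,\sigma-1\}<\{\delta,\sigma\}<1+\delta$
\end{tabular}
\end{center}

\item \textbf{For sufficiency:} We have $E_{r,s}=N$ at $t=0$, and
\[
\frac d{dt}\ln\frac{E_{r,s}}N=\frac{\sinh\sigma t+(\sigma/\delta)\sinh\delta t}{\cosh\sigma t+\cosh\delta t}-\frac{\sigma\sinh t}N=\frac{\sigma\,\Phi(t)}{N(\cosh\sigma t+\cosh\delta t)},
\]
where
\begin{align*}
\Phi(t)={}&\sinh((\sigma-1)t)+\frac{1-\sigma}\sigma\sinh\sigma t+\frac{1-\sigma}\delta\sinh\delta t\\
&+\frac s\delta\sinh((\delta+1)t)+\frac r\delta\sinh((\delta-1)t).
\end{align*}
It suffices to show that $\varepsilon\Phi\ge0$, where $\varepsilon=-1$ in (i) and $\varepsilon=1$ in (ii).

If $\delta=\sigma=1$, then $\Phi=0$. If $\delta=\sigma\ne1$, then
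\[
\Phi(t)=2(1-\sigma)\left[\frac{\sinh\sigma t}\sigma-\frac{\sinh((1-\sigma)t)}{1-\sigma}\right].
\]
This has the sign of $(1-\sigma)(2\sigma-1)=-\Theta$, as required.

In the four tabulated cases, write $\Phi(t)=\sum_i\theta_i\sinh\zeta_it$ with frequencies $\zeta_i>0$. These fall into the three groups shown in the table. In every row the coefficients $\theta_i$ of the three groups have signs $\varepsilon,-\varepsilon,\varepsilon$. The number of real zeros of an exponential sum is at most the number of sign changes of its coefficients (Descartes' rule, \cite[Part V, Problem 77]{ps}). Hence $\Psi(\xi)=\sum_i\theta_i\zeta_i^\xi$ has at most two real zeros.

Direct computation gives $\Psi(1)=0$ and $\Psi(3)=-2\Theta$, so $\varepsilon\Psi(3)\ge0$. Also $\varepsilon\Psi>0$ near $+\infty$. If $\varepsilon\Psi(\xi_0)<0$ for some $\xi_0>3$, then $\Psi$ would vanish at $1$, in $[3,\xi_0)$ and in $(\xi_0,\infty)$, which is impossible. Therefore
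\[
\varepsilon\Phi(t)=\sum_{n\ \mathrm{odd}}\varepsilon\Psi(n)\frac{t^n}{n!}\ge0 .\qedhere
\]
\end{enumerate}
\end{proof}

We now bring (\ref{T}) to its final form.

\begin{theorem}\label{order}
Let $i\ne j$. Then $X_i\le X_j$ holds for all $a,b>0$ if and only if
\[
i<j,\qquad e_i\le e_j,\qquad\text{and}\qquad(i,j)\notin\{(12,14),(12,15)\}.
\]
\end{theorem}

\begin{proof}
With $u=G/A$, put
\[
v=\frac1{1+u},\qquad f=\frac{\sqrt{2-u^2}-1}{1-u},\qquad g=\frac{1-\sqrt{(1+u)/2}}{1-u}.
\]
The functions $\psi_M=(M-A)/(A-G)$ are $\psi_A=0$ and
\begin{equation}\label{psi}
\begin{gathered}
\psi_{P_6}=-\psi_H=1+u,\quad\psi_S=f,\quad\psi_{P_5}=v,\quad\psi_{P_4}=v-2,\\
\psi_{N_2}=-g,\quad\psi_{N_3}=-\tfrac13,\quad\psi_{N_1}=-\tfrac12,\quad\psi_G=-1,\\
\psi_{P_3}=-\frac{2+u}{2-u},\quad\psi_{P_2}=-\frac{2(1+u)}{2-u^2},\quad\psi_{P_1}=-\frac{(1+u)(4-u^2)}{4-3u^2}.
\end{gathered}
\end{equation}
If $X_i=\D(M,N)$, then $\phi_i=(\psi_M-\psi_N)/(\kappa_M-\kappa_N)$.

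Writing $\eta=\xi+(1-\xi)u$, we have
\[
f=\int_0^1\frac{\eta\,d\xi}{\sqrt{2-\eta^2}},\qquad g=\int_0^1\frac{d\xi}{2\sqrt{2(1+\eta)}} .
\]
Thus $f(1)=f'(1)=1$, $g(1)=\frac14$ and $g'(1)=-\frac1{32}$. The function $g$ decreases, so $\frac14\le g\le1-1/\sqrt2<\frac3{10}$. Differentiating twice and using $\eta\ge\xi$, we get
\begin{equation}\label{fg}
0\le g''\le\frac3{8\sqrt2}\int_0^1(1-\xi)^2d\xi=\frac1{8\sqrt2}=\frac6{4\sqrt2}\int_0^1\xi(1-\xi)^2d\xi\le f'' .
\end{equation}
The tangents to $f$ at $1$ and at $0$ are $u$ and $(\sqrt2-1)(1+u)$. Hence
\begin{equation}\label{f0}
f\ge\max\{u,\tfrac25(1+u)\}.
\end{equation}

\begin{enumerate}
\item \textbf{For necessity:} If $X_i\le X_j$, then $d_i\ge d_j$ and $e_i\le e_j$. In Table 1 the $d_i$ are non-increasing, and ties are listed by strictly increasing $e_i$. So $i<j$. At $u=\frac15$ we have $f=\frac12$ and
\[
\phi_{12}=\tfrac23,\qquad\phi_{15}=\tfrac{23}{35}<\tfrac23,\qquad\phi_{14}=\tfrac49\left(\tfrac65+g\right)<\tfrac23 .
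\]
This excludes the two exceptional pairs.

\item \textbf{For the reduction to fifteen pairs:} By Table 1, every pair satisfying the conditions of the theorem is obtained by transitivity from $i\to i+1$ ($24\le i\le29$) and the following arrows:
\[
\begin{array}{llll}
1,2\to3,4&3\to5,\mathbf7,\mathbf8,\mathbf9&4\to5,6&5\to\mathbf{10},14,\mathbf{15}\\
6\to7,8,9&7,8\to10,\mathbf{12},\mathbf{14},\mathbf{15}&9\to\mathbf{10},11&10\to13,18\\
11\to12,14,15&12\to\mathbf{13},16,17&13\to19&14\to\mathbf{16},23\\
15\to16,17&16\to18&17\to18,\mathbf{23}&18\to19,20\\
19,20\to21&21\to22&22,23\to24.&
\end{array}
\]
Only the fifteen arrows with bold targets are missing from (\ref{T}).

\item \textbf{For $5,7,8\to15$, $14\to16$ and $7,8\to12,14$:} In each case $\phi_i-\phi_j$ is non-positive at $u=0$ and zero at $u=1$, so it suffices to check that it is convex. For the first four pairs, $\phi_j$ is affine and $\phi_i$ is convex. For $(7,12)$, $(8,12)$, $(7,14)$ and $(8,14)$, the differences are, up to affine terms,
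\[
\tfrac25(f+2g+v),\qquad\tfrac7{20}f+\tfrac25v,\qquad\tfrac45f+\tfrac{16}{45}g,\qquad\tfrac34f-\tfrac49g .
\]
All four are convex by (\ref{fg}).

\item \textbf{For $3\to7,8,9$ and $5\to10$:} By (\ref{f0}) and $g\ge\frac14$, the functions $\phi_7,\phi_8,\phi_9,\phi_{10}$ have minorants that are affine on $[0,\frac23]$ and on $[\frac23,1]$ and equal $1$ at $u=1$. Their values at $u=0$ and $u=\frac23$ are, respectively,
\[
\left(\tfrac{13}{25},\tfrac{11}{15}\right),\quad\left(\tfrac{11}{20},\tfrac34\right),\quad\left(\tfrac7{15},\tfrac79\right),\quad\left(\tfrac35,\tfrac79\right).
\]
The functions $\phi_3$ and $\phi_5$ are convex, and their values at these points are $(\frac49,\frac{64}{105})$ and $(\frac47,\frac{26}{35})$. The four inequalities follow.

\item \textbf{For $9\to10$, $12\to13$ and $17\to23$:} Since $f\ge u$,
\[
3(\phi_{10}-\phi_9)=f-u\ge0,\qquad10(\phi_{13}-\phi_{12})=f-u+(1-u)^2v\ge0 .
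\]
Finally, $\phi_{23}-\phi_{17}=\frac52(\phi_{17}-\phi_{12})\ge0$ by (\ref{T}).\qedhere
\end{enumerate}
\end{proof}

\begin{remark}\rm
The pairs in Part 5 are known or are easy consequences of known inequalities; for instance, $X_9\le X_{10}$ appears in \cite[(11)]{tan1}. Theorem \ref{order} shows that once the fifteen pairs are added, no further inequality $X_i\le X_j$ remains to be found.
\end{remark}

\section{Consequences for Information Measures}

Let $P=(p_1,\dots,p_n)$ and $Q=(q_1,\dots,q_n)$, $n\ge2$, be probability distributions with positive entries. For a difference $X$ put $X(P\|Q)=\sum_iX(p_i,q_i)$. An inequality between two differences holds for all $P,Q$ if and only if it holds for all $a,b>0$. One direction is summation. For the other, take $P$ and $Q$ proportional to $(a,b,1,\dots,1)$ and $(b,a,1,\dots,1)$. Hence Theorems \ref{main}--\ref{order} are also exact criteria for the corresponding divergence measures.

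As an application, consider the triangular discrimination $\Delta=2D_{AH}$, the Jensen--Shannon divergence
\[
I(P\|Q)=\frac12\sum_i\left[p_i\ln\frac{2p_i}{p_i+q_i}+q_i\ln\frac{2q_i}{p_i+q_i}\right],
\]
and the family
\[
W_{r,s}(P\|Q)=\frac{1-\sum_iE_{r,s}(p_i,q_i)}{1-r-s}.
\]

\begin{theorem}
Let $r,s\le0$, $\rho=-(r+s)$ and $\tau=3\rho^2+2\rho(r^2+s^2)$. The following hold, where each inequality between measures is meant for all $P,Q$:
\begin{itemize}
\item[(i)] $W_{r,s}\le\frac14\Delta$ if and only if $\tau\ge3+2\rho$;
\item[(ii)] $W_{r,s}\ge\frac14\Delta$ if and only if $\rho\le1$;
\item[(iii)] $W_{r,s}\le I$ if and only if $\tau\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Theorem \ref{main}(a) with $M=A$. Here $k=(1-\tau)/(6+6\rho)$ and $\tau\le3\rho^2+2\rho^3$.

The measure $\frac14\Delta=W_{-1,0}$ has $\rho=1$ and $k=-\frac13$. The condition $k\le-\frac13$ reads $\tau\ge3+2\rho$, and it forces $\rho\ge1$. On the other hand, $\rho\le1$ forces $k\ge-\frac13$. This proves (i) and (ii).

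The measure $W_{-1/2,0}=\frac23D_{AP_4}$ has $\rho=\frac12$ and $k=0$. If $\tau\ge1$, then $\rho\ge\frac12$ and $k\le0$, so $W_{r,s}\le\frac23D_{AP_4}$. Taneja \cite[Theorem 4.1]{tan1} proved that $\frac23D_{AP_4}\le I$. Conversely, the summand of $I$ at $(e^t,e^{-t})$ is $t\sinh t-\cosh t\,\ln\cosh t=z+O(z^3)$. So $W_{r,s}\le I$ forces $k\le0$, that is, $\tau\ge1$.
\end{proof}

\end{document}
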